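# Every Finite Metric Is Approximately a Signal-Space Distance for Normally Dispersive Optical Fiber

Claude

*Autonomous unpublished manuscript*

**Abstract**—The adversarial distance between two inputs, which is the least noise energy that drives both to a common output, is studied for the lossless nonlinear Schrödinger channel with normal dispersion. The power, duration and bandwidth of the inputs are not constrained, and the noise need not be bandlimited. It is shown that every finite metric is, up to scale and an arbitrarily small error, the distance table of a constellation. The underlying construction runs in polynomial time and converts Hamming distance from any binary linear code into adversarial distance. Two limits on signal-space methods follow. First, some $M$-point constellations cannot be described by squared Euclidean distances to within a factor $o(\log M)$, whereas a constant factor suffices without dispersion. Second, approximating the distance within any constant factor is NP-hard, and so is minimum distance decoding of a two-point constellation.

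## I. Introduction

Signal design for the Gaussian channel rests on a geometric fact: waveforms are points of a Euclidean space, and nearby points are easily confused. For optical fiber, where signal and noise interact as they propagate, it is not evident what should replace this picture.

Rafie Borujeny and Kschischang [1] proposed to measure the distance between two inputs by the noise energy an adversary needs to make their outputs equal. A related minimization appears in the path-integral description of the channel [2]. For nondispersive fiber, [1] computes the distance from ordinary differential equations, fits a fast approximation to it, designs constellations by finding cliques, and proposes a minimum distance decoder. For dispersive linear fiber, it recovers a multiple of the squared Euclidean distance. It leaves open whether the distance is tractable when dispersion and nonlinearity are both present [1, Sec. VIII-E].

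We show how far this program can go. For normal dispersion, the distance approximately reproduces every finite metric. It therefore has no Euclidean approximation of bounded distortion, and every graph can arise in the clique search. Unless P = NP, neither the distance nor the decoder can be computed in polynomial time.

The mechanism is cross-phase modulation. A weak pulse passing through a strong one records the energy of the latter in its phase, modulo $2\pi$. This effect underlies Kerr measurements of photon number [3] and the interference focusing of Ghozlan and Kramer [4]. We send many weak *probes* through three strong *pumps*. The adversary can vary the pump energies cheaply, and each probe imposes one congruence on these variations.

The main difficulty is to prove that no other attack does better. We use the Zakharov–Shabat system [5] to build a measurement of each probe that remains valid under arbitrary noise of small energy. The argument borrows low-regularity conserved energies from [6]–[8] and the modulated energy method from [9].

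On the geometric side, quotients of the Hamming cube by codes were studied by Khot and Naor [10], and a similar universality is known for squared Wasserstein distances [11]. On the computational side, optimal multiuser detection is NP-hard because there are exponentially many hypotheses [12]. Here two hypotheses suffice.

Section II gives the model and Section III the main result. Section IV constructs the constellations, and Section V derives the consequences. Sections VI and VII discuss the scope and conclude. The longer proofs are in the appendices.

## II. Channel Model

As in [1], the field obeys
$$q_z=-i\frac{\beta_2}{2}q_{tt}+i\gamma|q|^2q+n,\qquad 0\le z\le L,\quad t\in\mathbb R. \tag{1}$$
We write $\|\cdot\|$ for the $L^2$ norm in $t$. A *trajectory* is any $q\in C([0,L];H^2)\cap C^1([0,L];L^2)$. Its noise $n$ is defined by (1), and its *effort* is $\int_0^L\|n\|^2dz$. Let $E(x,y)$ be the infimum of the effort over trajectories from $x$ to $y$. The adversarial distance is
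$$D(x,x')=\inf_y\max\{E(x,y),E(x',y)\}.$$

Except in Theorem 2, we assume $\beta_2>0$ and $\gamma>0$. Conjugating $q$ and rescaling $q,z,t$ turns (1) into
$$q_z=iq_{tt}-2i|q|^2q+n. \tag{2}$$
The further scaling $q\mapsto\mu q(\mu^2z,\mu t)$ gives (2) any desired length. These operations multiply all efforts by one constant, so a statement about ratios of distances for (2) holds for every fiber with $\beta_2,\gamma,L>0$.

*Remark 1:* Let $S_\nu$ mollify and cut off in $t$, tending to the identity as $\nu\to\infty$. If $q$ starts at $x\in C_c^\infty$, so does $S_\nu q+(1-z/L)(x-S_\nu x)$. Its output is $S_\nu q(L)$, and its effort tends to that of $q$. To bound $D$ from below for such inputs, it therefore suffices to consider *regular* trajectories, which are smooth in $t$ and compactly supported.

Fix the unit-energy pulse $\psi(t)\propto e^{-1/(1-t^2)}$, supported on $[-1,1]$. A *pulse list* is a finite sum of waveforms
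$$c\,W^{-1/2}\psi\big((t-\tau)/W\big)e^{i\omega t}$$
with rational $\operatorname{Re}c,\operatorname{Im}c,\tau,W,\omega$. In computational statements the channel is (2), the length $L$ is part of the input, and all numerators and denominators are written in unary.

## III. Universality of the Adversarial Distance

For a linear code $\mathcal C\subset\mathbb F_2^m$, let $\delta(b)$ be the Hamming distance from $b$ to $\mathcal C$.

**Theorem 1:** From a parity-check matrix of $\mathcal C$, one can compute in polynomial time an integer $N$ and a pulse list with $m$ marked pulses having the following property. Let $x_b$ be obtained by multiplying the $i$th marked pulse by $(-1)^{b_i}$. Then, for the channel (2) with $L=N^5$,
$$\big|N^7D(x_b,x_{b'})-\delta(b+b')\big|\le\tfrac14\qquad\text{for all }b,b'\in\mathbb F_2^m.$$

*Proof:* See Section IV. ∎

**Corollary 1:** Fix $\beta_2,\gamma,L>0$. For every metric $\rho$ on $\{1,\dots,M\}$ and every $\epsilon>0$, there are inputs $x_1,\dots,x_M$ and a scale $\kappa>0$ such that
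$$|\kappa D(x_i,x_j)-\rho(i,j)|\le\epsilon\qquad\text{for all }i,j.$$

*Proof:* For any $K>0$, $\lceil K\rho\rceil$ is a metric. Join each pair $i\ne j$ by its own path of $\lceil K\rho(i,j)\rceil$ edges, and let $\mathcal C$ be the cycle space of the resulting graph. Let $b_i$ indicate a path from $1$ to $i$.

For $i\neq j$, the coset $b_i+b_j+\mathcal C$ consists of the edge sets with odd degree exactly at $i$ and $j$. Its smallest member is a shortest path, so $\delta(b_i+b_j)=\lceil K\rho(i,j)\rceil$. Take $K\ge2/\epsilon$, apply Theorem 1 and rescale. ∎

Taking $\rho=2$ on the edges of a graph and $\rho=1$ on its other pairs shows that every graph occurs as a threshold graph in the design procedure of [1, Sec. VI].

## IV. Constellation Construction

### A. From a Code to Phase Constraints

For real functions $\phi=(\phi_1,\phi_2,\phi_3)$ on $\mathbb Z$ and a pair $j=(a,c)$, put
$$\Sigma_j(\phi)=\phi_1(a)+\phi_2(a+c)+\phi_3(c).$$

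**Lemma 1:** One can compute in polynomial time a finite set $\mathcal J\subset\mathbb Z^2$, positive integer weights $\lambda_j$, and $m$ marked pairs of weight one, with all coordinates and weights polynomially bounded, such that the following holds. Let $\sigma_j(b)=(-1)^{b_i}$ for the $i$th marked pair and $\sigma_j(b)=1$ for unmarked pairs. For every $b$:

1. Every $\phi$ satisfies $\sum_j\lambda_j^2|\sigma_j(b)-e^{i\Sigma_j(\phi)}|^2\ge4\delta(b)-\frac12$.
2. Some $\{0,\pi\}$-valued $\phi$ satisfies $e^{i\Sigma_j(\phi)}=\sigma_j(b)$ for all $j$ except $\delta(b)$ marked pairs.

*Proof:* See Appendix A. ∎

### B. Pumps and Probes

Let the integer $B\ge m+1$ be a polynomial bound on $|\mathcal J|$, the weights and the absolute values of the coordinates. For large integer constants $C_1,C_2$, set
$$g=B^{C_1},\quad N=g^{C_2},\quad L=N^5,\quad G=g^3,\quad h=g^{-4},\quad W=g^{-8}L.$$
Below, $C$ denotes constants independent of $\mathcal C$, $C_1$ and $C_2$. The symbol $\varepsilon$ denotes any quantity bounded by $B^C/g+g^CN^{-1/12}$. Choosing first $C_1$ and then $C_2$ makes all such quantities as small as needed. We write $X\lesssim Y$, or $X=O_g(Y)$, for $|X|\le g^CY$.

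Define
$$z_1(a)=L(\tfrac14+2ha),\qquad z_2(a)=L(\tfrac12+ha),\qquad z_3(a)=L(\tfrac34+2ha).$$
For $j=(a,c)$, let
$$\omega_j=\frac1{1+4h(c-a)},\qquad \tau_j=\frac L2-2\omega_jz_1(a).$$
With $\psi_\tau(t)=W^{-1/2}\psi((t-\tau)/W)$, the inputs are
$$x_b=p+\frac1N\sum_{j\in\mathcal J}\lambda_j\sigma_j(b)\,\psi_{\tau_j}e^{i\omega_jt},\qquad p=GN\sum_{k=1}^3\psi_{kL/2}.$$
The pump power $P=p^2$ satisfies $|\partial_t^kP|\lesssim N^{-3-5k}$ for each fixed $k$, and $\|P\|\lesssim N^{-1/2}$.

Probe $j$ nominally occupies the interval $I_j(z)$ of radius $W$ about $\tau_j+2\omega_jz$. The definitions give the following facts.

- We have $|\omega_j-1|\le CBh$. Each probe starts to the left of all pumps and ends to their right.
- Probe $(a,c)$ overlaps the three pumps only within $2W$ of $z_1(a)$, $z_2(a+c)$ and $z_3(c)$, respectively.
- Probes with equal carriers never overlap, and unequal carriers differ by at least $h$. Hence the $I_j(z)$ are disjoint for $z$ outside a set $Z$ of measure at most $2B^2g^{-4}L$.

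### C. Bounds on the Effort

We call $N^7$ times the effort the *cost*.

**Lemma 2:** Let $\phi$ be $\{0,\pi\}$-valued. Let $\alpha_j:[0,1]\to\mathbb C$ be smooth, with $\alpha_j(0)=\sigma_j(b)$, $|\alpha_j|\le1$ and $|\alpha_j'|\le\pi$. There is a trajectory from $x_b$ of cost at most
$$\sum_j\lambda_j^2\int_0^1|\alpha_j'|^2+\varepsilon$$
whose output depends only on the functions $|\alpha_j|$ and the numbers $\alpha_j(1)e^{i\Sigma_j(\phi)}$.

*Proof:* See Appendix B. ∎

**Lemma 3:** There are functionals $\mathcal F_j$, independent of $b$, with the following property. For every regular trajectory from $x_b$ to $y$ of cost $\mathcal E\le B$, there is a $\phi$ such that
$$\Big(\sum_j\big|\mathcal F_j(y)-\lambda_j\sigma_j(b)e^{i\Sigma_j(\phi)}\big|^2\Big)^{1/2}\le\sqrt{\mathcal E}+\varepsilon.$$

*Proof:* See Appendix C. ∎

*Proof of Theorem 1:* Take $\phi$ from part 2 of Lemma 1 for the word $b+b'$. Apply Lemma 2 to $x_b$ with this $\phi$, and to $x_{b'}$ with $\phi=0$. In both cases, let $\alpha_j$ fall linearly to zero for the exceptional pairs and stay constant for the others. The outputs agree, so $N^7D\le\delta(b+b')+\varepsilon$.

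Conversely, take regular trajectories from $x_b$ and $x_{b'}$ with a common output and costs at most $\mathcal E\le B$. Lemma 3 provides $\phi$ and $\phi'$. The triangle inequality and part 1 of Lemma 1, applied to $\phi-\phi'$, give
$$4\delta(b+b')-\tfrac12\le\big(2\sqrt{\mathcal E}+2\varepsilon\big)^2.$$
Thus $\mathcal E\ge\delta(b+b')-\frac14$. All parameters of $x_b$ have polynomially bounded numerators and denominators. ∎

## V. Limits on Approximating the Adversarial Distance

### A. Euclidean Approximations

A map $\Psi$ from a set of inputs to a Hilbert space has *distortion* at most $K$ if, after rescaling $\Psi$,
$$D(x,x')\le\|\Psi(x)-\Psi(x')\|^2\le K\,D(x,x').$$
The map is arbitrary. It could be backpropagation, a nonlinear Fourier transform or a learned feature map.

**Theorem 2:** Let $\beta_2=0$, and normalize so that $\gamma=L=1$. The samplewise map
$$\Psi(x)=\Big(|x|,\ \frac{x}{1+|x|^2}\Big)\in L^2(\mathbb R;\mathbb R\times\mathbb C)$$
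has distortion bounded by an absolute constant on $H^2$.

*Proof:* See Appendix D. ∎

**Theorem 3:** Fix $\beta_2,\gamma,L>0$. For arbitrarily large $M$, there is an $M$-point constellation on which every map into a Hilbert space has distortion at least $c\log M$, where $c>0$ is absolute.

*Proof:* We use the expander argument of [13]. There are arbitrarily large connected 3-regular graphs on which every Hilbert-valued map has the following property: the mean squared distance over all pairs is at most an absolute constant times the mean over edges. The mean graph distance over all pairs is at least a constant times $\log M$. Realize the graph metric by Corollary 1 with $\epsilon=\frac12$, and compare the two means. ∎

### B. Computing the Distance and Decoding

We use two results on binary linear codes of length $m$.

- For each constant $K>1$, it is NP-hard to distinguish $\delta(b)\le k$ from $\delta(b)\ge Kk$, given $\mathcal C$, $b$ and $1\le k\le m$ [14].
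- It is NP-hard to approximate $\delta(b)$ within $m^{1/200}$ [15]. This is needed only for the polynomial factor below.

**Theorem 4:** For the channel (2), with waveforms given as pulse lists, the following problems are NP-hard.

1. Approximating $D(x,x')$ within any fixed constant factor, or within $s^c$, where $s$ is the input size and $c>0$ is a suitable absolute constant.
2. Minimum distance decoding of a two-point constellation, that is, deciding from $x,x',y$ whether $E(x,y)<E(x',y)$.

*Proof:* If $\delta(b)\ge1$, Theorem 1 places $N^7D(x_b,x_0)/\delta(b)$ in $[\frac34,\frac54]$. Since $s$ is polynomial in $m$, part 1 follows.

For part 2, take $K=120$ and append $12k$ zeros to every codeword. Let $y_0$ be the output that Lemma 2 gives from $x_0$ with $\phi=0$ and $\alpha_j\equiv1$. For any word $d$, the same output is reached from $x_d$ at cost at most $\pi^2\delta(d)+\varepsilon$. To see this, use part 2 of Lemma 1 and rotate each exceptional $\alpha_j$ through $\pi$ at constant modulus.

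Appendix B gives $y_0$ explicitly, with polynomially bounded support and derivatives up to third order. Convolve it with a narrow copy of $\psi$ of unit integral, replace the convolution by a Riemann sum, and round the coefficients. In polynomial time, this yields a pulse list $y$ within any prescribed inverse-polynomial $H^2$ distance of $y_0$. Adding $(z/L)(y-y_0)$ to the trajectories then gives
$$N^7E(x_d,y)\le\pi^2\delta(d)+\tfrac14 .$$
Since $D(x_d,x_0)\le\max\{E(x_d,y),E(x_0,y)\}$, Theorem 1 also gives $N^7E(x_d,y)\ge\delta(d)-\frac14$.

Take $x=x_{(b,0\cdots0)}$ and $x'=x_{(0,1\cdots1)}$. Then $11k<N^7E(x',y)<119k$. The value $N^7E(x,y)$ is below $11k$ if $\delta(b)\le k$, and above $119k$ if $\delta(b)\ge120k$. ∎

## VI. Discussion

### A. Anomalous Dispersion

We do not prove these results for $\beta_2<0$. Appendix C relies on a conserved energy being a sum of squares, and this fails in the focusing case.

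### B. Size of the Signals

The power and time–bandwidth product of $x_b$ are polynomial in $m$, but the exponents are large. The theorems rule out methods that work for all inputs. They leave room for good approximations on restricted families, such as signals at present operating powers.

## VII. Conclusions

With dispersion alone or nonlinearity alone, the adversarial distance is a squared Euclidean distance up to a constant factor. With normal dispersion and nonlinearity together, it approximates every finite metric and encodes the nearest codeword problem. This answers the tractability question of [1] negatively in the worst case, unless P = NP.

## Appendix A: Proof of Lemma 1

Add a bit $\xi_o$ and bits for the partial sums of each parity check, making $R$ bits in all. Then $\mathcal C$ is the projection onto the first $m$ bits of the solutions of a system of equations $\xi_i+\xi_k=\xi_l$. Include $\xi_i+\xi_i=\xi_o$ for every $i$, including $i=o$.

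List the triples $(i,k,l)$ of these equations, followed by the $m$ marked triples $(i,o,o)$, $i\le m$. Let $T$ be the number of triples, and put $S=2R+T$.

The set $\mathcal J$ contains all integer pairs in $[-S,S]^2$. For the $e$th triple $(i,k,l)$, put $a=S+R+e$ and $a'=2S+e$, and add the five pairs
$$(a,\,2S+i-a),\quad(2S+k-a,\,a),\quad(a',\,l-e),\quad(a',\,2R+e),\quad(a,a).$$
All these pairs are distinct, and each of the first four has one coordinate in $[-S,S]$. Mark the fifth pair of each marked triple. Give every unmarked pair the weight $\lambda=C_0Sm^2$, with $C_0$ a large constant.

For part 1, we may assume that the sum is at most $4m$. Each unmarked $\Sigma_j$ is then within $\pi\sqrt m/\lambda$ of $2\pi\mathbb Z$. Write $\approx$ for equality modulo $2\pi$ up to $CS\sqrt m/\lambda$.

We can add affine functions to the $\phi_k$ without changing any $\Sigma_j$ so that $\phi_1(0)=\phi_1(1)=\phi_3(0)=0$. Comparing the pairs $(0,c+1)$ and $(1,c)$ and summing gives $\phi_3\approx0$ on $[-S,S]$. Comparing $(c,0)$ and $(0,c)$ gives the same for $\phi_1$. It follows that $\phi_2\approx0$ on $[-2S,2S]$.

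Put $\theta_i=\phi_2(2S+i)$. The first four pairs of a triple give
$$\phi_1(a)\approx-\theta_i,\quad\phi_3(a)\approx-\theta_k,\quad\phi_1(a')\approx-\theta_l,\quad\phi_2(2a)\approx\theta_l. \tag{3}$$
Hence the fifth has $\Sigma_j\approx\theta_l-\theta_i-\theta_k$. The unmarked triples now force $\theta_o\approx0$ and $\theta_i\approx\pi\xi_i$ for a solution $\xi$ of the binary system.

At least $\delta(b)$ indices $i\le m$ have $\xi_i\ne b_i$. Each contributes at least $4-CS\sqrt m/\lambda\ge4-1/(2m)$, which proves part 1.

For part 2, extend a nearest codeword to a solution $\xi$ and put $\theta_i=\pi\xi_i$. Impose (3) exactly modulo $2\pi$, and set all other values to zero. No value is assigned twice. ∎

## Appendix B: Proof of Lemma 2

We write down a multiphase geometric optics approximation, as in [16], and let the adversary pay for its residual.

For $k=1,2,3$, choose a smooth real function $Y_k(z)$ that equals $-\phi_k(a)/2$ within $hL/4$ of $z_k(a)$, for $|a|\le2B$. Build it from bumps of width $hL$, each paired with an opposite bump $L/8$ later. Then $Y_k$ is bounded and vanishes at both ends, and
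$$\int_0^LY_k=0,\qquad\int_0^L|Y_k'|^2\le\frac{CB}{hL}.$$

Give the pumps the index $0$ and the carrier $\omega_0=0$. Define
$$a_0=\sum_k\sqrt{G^2N^2+Y_k}\;\psi_{kL/2},\qquad a_j=\frac{\lambda_j}N\,\tilde\alpha_j(z/L)\,\psi_{\tau_j+2\omega_jz},$$
where $\tilde\alpha_j(\xi)=\alpha_j(\xi)e^{i\xi(1-1/\omega_j)\Sigma_j(\phi)}$. Define phases vanishing at $z=0$ by
$$\partial_z\theta_0=-2a_0^2-4\sum_{j\in\mathcal J}|a_j|^2-4z^2P_t^2,\qquad(\partial_z+2\omega_j\partial_t)\theta_j=-4a_0^2.$$
All phases satisfy $|\partial_t\theta|+|\partial_z\theta|\lesssim N^{-3}$ and $|\partial_t^2\theta|\lesssim N^{-8}$. Moreover, $\partial_t\theta_0=-2zP_t+O_g(N^{-5})$.

Put $A_j=a_je^{i\theta_j}$, $\mathsf e_j=e^{i(\omega_jt-\omega_j^2z)}$ and $q^0=\sum_jA_j\mathsf e_j$, with $j=0$ included. The noise of $q^0$ is
$$\sum_j\mathsf e_j\Big[\partial_z+2\omega_j\partial_t-i\partial_t^2+4i\sum_l|a_l|^2-2i|a_j|^2\Big]A_j+2i\sum_{k\notin\{j,l\}}A_j\bar A_kA_l\,\mathsf e_j\bar{\mathsf e}_k\mathsf e_l. \tag{4}$$

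*Pump term.* The term $j=0$ of the first sum is $e^{i\theta_0}$ times
$$\partial_za_0+ia_0\big((\partial_t\theta_0)^2-4z^2P_t^2\big)+2\partial_ta_0\,\partial_t\theta_0+a_0\partial_t^2\theta_0-i\partial_t^2a_0.$$
Everything after $\partial_za_0$ has norm $O_g(N^{-7})$, and such terms cost $O_g(N^{-2})$. The term $\partial_za_0$ costs at most $CB/(hG^2)=CB/g^2$.

*Probe terms.* Up to an error of norm $O_g(N^{-7})$, the term $j\in\mathcal J$ has modulus $\lambda_jN^{-6}|\tilde\alpha_j'|\psi_{\tau_j+2\omega_jz}$. These functions have disjoint supports for $z\notin Z$. Together they cost $\sum_j\lambda_j^2\int|\alpha_j'|^2+\varepsilon$.

*Four-wave mixing.* Every product $A_j\bar A_kA_l$ in (4) contains a probe. It has norm $O_g(N^{-4})$, and its derivatives $\partial_z,\partial_t,\partial_t^2$ have norm $O_g(N^{-7})$.

The operator $\partial_z-i\partial_t^2$ multiplies $\mathsf e_j\bar{\mathsf e}_k\mathsf e_l$ by $i\Delta$, where $\Delta=2(\omega_j-\omega_k)(\omega_l-\omega_k)$. Either $|\Delta|\ge2h^2$, or the product vanishes identically. Summing over the nonzero products, let
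$$q=q^0-\kappa(z)\sum\frac2\Delta A_j\bar A_kA_l\,\mathsf e_j\bar{\mathsf e}_k\mathsf e_l,$$
where the cutoff $\kappa$ vanishes at $0$ and $L$, equals one on $[1,L-1]$, and has bounded derivative.

The correction changes the cubic term by $O_g(N^{-7})$ in norm, since $\|q\|_\infty^2\lesssim N^{-3}$. On $[1,L-1]$ it cancels the second sum of (4) up to $O_g(N^{-7})$. On the two end intervals it leaves $O_g(N^{-4})$, which costs $O_g(N^{-1})$. The triangle inequality in $L^2(dz\,dt)$ now gives the stated cost.

*Output.* At $z=L$ we have $q=q^0$ and $a_0=p$. Since $\int Y_k=0$, the phase $\theta_0$ depends only on the $|\alpha_j|$. Since $Y_k$ is constant during each crossing, on $I_j(L)$ we have
$$\theta_j=\frac{\Sigma_j(\phi)-6G^2N^2}{\omega_j}.$$
Thus $A_j(L)$ is a fixed waveform times $\alpha_j(1)e^{i\Sigma_j(\phi)}$. ∎

## Appendix C: Proof of Lemma 3

For measurable $U\subset[0,L]$, the Cauchy–Schwarz inequality gives
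$$N\int_U\|n\|\,dz\le\sqrt{\mathcal E|U|/L}. \tag{5}$$
Since $\partial_z\|q\|^2=2\operatorname{Re}\int\bar qn$, we have $\|q\|\le2GN$ and $\|q\|^2-\|p\|^2=O_g(1)$. Unmarked integrals are over $t$, and $\int^t$ starts at $-\infty$.

### A. Riccati Identities

For $\eta=\operatorname{Re}\zeta>0$, define $r$ and $\Lambda$, vanishing to the left of the support of $q$, by
$$r_t=q-\zeta r-\bar qr^2,\qquad\Lambda_t=\bar qr. \tag{6}$$
Then $\partial_t|r|^2=-2\eta|r|^2+2(1-|r|^2)\operatorname{Re}\bar qr$. Hence $|r|<1$, and
$$2\operatorname{Re}\Lambda_t=\frac{2\eta|r|^2}{1-|r|^2}-\partial_t\log(1-|r|^2). \tag{7}$$

With noise, the Zakharov–Shabat evolution becomes
$$\begin{aligned}r_z&=i\big[q_t-\zeta q+(\zeta^2-2|q|^2)r+(\bar q_t+\zeta\bar q)r^2\big]+s,\\ \Lambda_z&=i\big[|q|^2-(\bar q_t+\zeta\bar q)r\big]+\Theta,\end{aligned} \tag{8}$$
where $s$ and $\Theta$ vanish on the far left and solve
$$s_t+(\zeta+2\bar qr)s=n-\bar nr^2,\qquad\Theta_t=\bar nr+\bar qs. \tag{9}$$
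To verify this, apply $\partial_t+\zeta+2\bar qr$ to the first line of (8) and $\partial_t$ to the second, and use (2) and (6).

If $|r|\le\frac12$, then (7) bounds $\operatorname{Re}(\Lambda(t)-\Lambda(t'))$ below by $\frac12\log\frac34$ for $t'<t$. Solving (9) then gives
$$\|s\|\le C\|n\|/\eta,\qquad\|s\|_\infty\le C\|n\|/\sqrt\eta. \tag{10}$$

Let $u$ denote $r$ for $\zeta=1$. Put $f=q-u$, $v=r-u/\zeta$ and $\mathcal N=2\operatorname{Re}\int^t\bar un$. Multiplying the equation for $s$ by $\bar u$ and integrating by parts gives
$$\Theta-\frac{\mathcal N}\zeta=\int^t(\bar nv+\bar fs)+\frac1\zeta\int^t\big(\bar u_ts-\bar u\bar nr^2-2\bar u\bar qrs\big)-\frac{\bar us}\zeta. \tag{11}$$

### B. Stability of the Pump Power

In this subsection $\zeta=1$. Let $\varrho=|u|^2/(1-|u|^2)$ and $w=q-(1+\varrho)u$. From (6) and (7),
$$u_t=w-\bar wu^2,\qquad\operatorname{Re}\bar qu=\varrho+\tfrac12\partial_t\log(1+\varrho),\qquad|q|^2=|w|^2+\varrho+\varrho^2+\varrho_t.$$
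Therefore $\|u\|^2\le\int\varrho\le\|q\|^2$, and
$$H:=\|q\|^2-\operatorname{Re}\Lambda(\infty)=\|w\|^2+\|\varrho\|^2.$$
We claim that the modulated energy
$$K:=\|w\|^2+\|\varrho-P\|^2=H-2\int P\varrho+\|P\|^2$$
is at most $B^C/N^2$ for all $z$.

At $z=0$ we have $u=(1+\partial_t)^{-1}(x_b-\bar x_bu^2)$. Thus $\|u\|_\infty\lesssim N^{-3/2}$ and $\|u-p\|\le B^2/N+O_g(N^{-2})$, which gives $K(0)\le B^C/N^2$.

Consider an initial interval on which $K\le1/N$. There $\|u\|_\infty^3\le6\|\varrho\|\|w\|\lesssim N^{-1}$, so (10) applies. Since $\|\varrho u\|\le\sqrt K+\|P\|_\infty\|u\|$, we have
$$\|f\|+\|u_t\|+\|u^3\|+\|qu^2\|+\big\||u|^2-P\big\|\le C\sqrt K+O_g(N^{-2}). \tag{12}$$
Now $H_z=2\operatorname{Re}\int\bar qn-\operatorname{Re}\Theta(\infty)$, so (10)–(12) give
$$|H_z|\le\big(C\sqrt K+O_g(N^{-2})\big)\|n\|.$$

Next, $J=\int P\operatorname{Re}\bar qu$ differs from $\int P\varrho$ by $O_g(N^{-6})$. With $\mu=\operatorname{Im}\bar qu=\operatorname{Im}\bar wu$, equations (6) and (8) give
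$$\operatorname{Re}\Lambda_z=\mu_t+2\mu(1+\operatorname{Re}\bar qu)+\operatorname{Re}\Theta.$$
Both $\mu$ and $\mu\operatorname{Re}\bar qu$ have $L^1$ norm at most $\|w\|\|q\|$, and $\|\Theta_t\|_1\lesssim N\|n\|$. Integrating the $\mu$ terms by parts in $J_z=\int P\,\partial_t\operatorname{Re}\Lambda_z$ gives
$$|J_z|\lesssim N^{-7}\sqrt K+N^{-2}\|n\|.$$

By (5), the supremum $K_*$ of $K$ on the interval satisfies
$$K_*\le K(0)+C\sqrt{BK_*}/N+O_g\big(N^{-2}\sqrt{K_*}+N^{-3}\big).$$
Hence $K_*\le B^C/N^2<1/N$, and continuity proves the claim on $[0,L]$. The left side of (12) is therefore at most $B^C/N$.

Finally, $\int(\varrho-P)=\|q\|^2-H-\|p\|^2=O_g(1)$. The negative part of $\varrho-P$ is supported on the pumps, so its integral is at most $\sqrt{LK}$. Since $0\le\varrho-|u|^2\le\varrho^2$, we obtain
$$\big\||u|^2-P\big\|_1\lesssim N^{3/2},\qquad\|u\|_{L^2(\{P=0\})}\lesssim N^{3/4}. \tag{13}$$

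### C. Tuning to a Probe

Fix $j$, write $\omega=\omega_j$, and from now on take
$$\eta=N^{-11/6},\qquad\zeta=\eta-i\omega.$$
By (6),
$$v_t+\big(\zeta+\bar qr+\bar qu/\zeta\big)v=f-u_t/\zeta-\bar qu^2/\zeta^2.$$
The right side has norm at most $B^C/N$. Completing a square gives $\operatorname{Re}(\bar qu/\zeta)\ge-|f|^2/(4\eta)$, and $\|f\|^2/\eta\lesssim N^{-1/6}$.

Together with (7), this bounds the solution kernel by $2e^{-\eta(t-t')}$ for as long as $|r|\le\frac12$. A continuity argument in $t$ gives
$$\|v\|\le B^CN^{5/6},\qquad\|v\|_\infty+\|r\|_\infty\lesssim N^{-1/12},\qquad\|r\|\lesssim N. \tag{14}$$
It follows that $\|ur^2\|\lesssim N^{5/6}$. Also $\|\bar uq-P\|\lesssim N^{-1}$, and so $\|uqr\|\lesssim N^{-1}$. Substitution in (11) yields
$$\Theta=\mathcal N/\zeta+O_g\big(N^{5/6}\|n\|\big). \tag{15}$$

We also need $\operatorname{Re}\Lambda$. Equation (6) gives
$$\zeta\int^t\bar uv=\int^t\big(\bar uf-\bar u\bar qr^2+\bar u_tr\big)-\bar ur=O_g(1).$$
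Moreover, $\eta\|v\|^2\lesssim N^{-1/6}$ and $\eta\int|r|^4\lesssim\eta(\|\varrho\|^2+\|v\|_\infty^2\|v\|^2)\lesssim N^{-1/3}$. Insert $r=u/\zeta+v$ into (7) and use (13). Uniformly in $z$ and $t$,
$$2\operatorname{Re}\Lambda=\Gamma+O_g(N^{-1/6}),\qquad\Gamma(t):=\frac{2\eta}{\omega^2}\int^tP. \tag{16}$$

### D. The Measurement

Let $F=re^{2\Lambda}$. Direct differentiation using (6), (8) and (9) gives
$$F_t+\zeta F=e^{2\Lambda}(q+\bar qr^2),\qquad(\partial_t+\zeta)(se^{2\Lambda})=e^{2\Lambda}(n-\bar nr^2), \tag{17}$$
$$(rF)_t+2\zeta rF=2qF, \tag{18}$$
$$F_z=iF_{tt}-2i(\partial_t+\zeta)(\bar qrF)+se^{2\Lambda}+2\Theta F. \tag{19}$$

Define
$$\chi=\psi_{\tau_j+2\omega z}\,e^{-\Gamma},\qquad\Xi=\bar{\mathsf e}_j\chi,\qquad\mathcal M(z)=N\eta\int F\,\Xi,$$
with $\mathsf e_j=e^{i(\omega t-\omega^2z)}$. The number $\mathcal M(L)$ depends only on $y=q(L)$, and we define $\mathcal F_j(y)=\mathcal M(L)$.

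By (16), $\|e^{2\Lambda}\chi\|=1+O_g(N^{-1/6})$, and for $k=0,1,2$,
$$\|e^{2\Lambda}\partial_t^k\chi\|+N^{5/2}\|e^{2\Lambda}\partial_t^k\chi\|_\infty\lesssim N^{-29k/6}. \tag{20}$$
The test function satisfies
$$\Xi_z+i\Xi_{tt}=-\frac{4\eta}\omega P\,\Xi+i\bar{\mathsf e}_j\chi_{tt},\qquad\zeta\Xi-\Xi_t=\eta\,\Xi-\bar{\mathsf e}_j\chi_t. \tag{21}$$

We integrate (19) against $\Xi$ and treat its terms in turn.

*Terms without noise.* We have $\int|f||r|^2\lesssim1$. By (20) and (21), the first two terms of (19) therefore contribute
$$-\frac{4\eta}\omega\int PF\Xi-2i\eta\int\bar urF\Xi+O_g(N^{-13/3}). \tag{22}$$
Integrating (18) against $\bar u\Xi$ gives
$$\begin{aligned}(2\eta-i\omega)\int\bar urF\Xi&=2\int\bar uqF\Xi+\int rF\bar{\mathsf e}_j(\bar u_t\chi+\bar u\chi_t)\\&=2\int PF\Xi+O_g(N^{-5/2}).\end{aligned}$$
Since $\int PF\Xi=O_g(N^{-2})$, the two integrals in (22) cancel up to $O_g(N^{-13/3})$. Over the whole fiber, these terms change $\mathcal M$ by $N\eta L\cdot O_g(N^{-13/3})=O_g(N^{-1/6})$.

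*Noise acting on the probe.* By (10), (17), (20) and (21),
$$N\eta\Big|\int se^{2\Lambda}\Xi\Big|\le(1+\varepsilon)N\|n\|_{L^2(I_j(z))}+O_g\big(N^{-2}\|n\|\big).$$

*Noise acting on the pumps.* Let
$$\nu_k(z)=2\operatorname{Re}\int_{|t-kL/2|\le W}\bar un.$$
These three real functions do not depend on $j$. Let $\nu(z)$ be the sum of the $\nu_k(z)$ over the pumps whose centers the center of probe $j$ has passed, and put $\Upsilon=\Theta-i\nu$.

By (15), $\|\Upsilon\|_\infty\le CGN\|n\|$ for every $z$. When $I_j(z)$ meets no pump, (13), (15) and $|1/\zeta-i|\le CBh$ give the better bound
$$\sup_{I_j(z)}|\Upsilon|\le\big(CBhGN+O_g(N^{5/6})\big)\|n\|.$$
The remaining values of $z$ have measure at most $12W$. Since $hG=G\sqrt{W/L}=1/g$, inequality (5) yields
$$\int_0^L\sup_{I_j(z)}|\Upsilon|\,dz\le\varepsilon. \tag{23}$$

Split $F=e^{2\Lambda}(v+u/\zeta)$. By (14),
$$N\eta\Big|\int\Upsilon ve^{2\Lambda}\Xi\Big|\le B^C\sup_{I_j(z)}|\Upsilon|.$$
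For the other part, integrate the carrier $\bar{\mathsf e}_j$ by parts. Using $\|u_t\|+\|uqr\|\lesssim N^{-1}$ and $\|\Theta_t\|_1\lesssim N^{17/6}\|n\|$, we get
$$\Big|\int\Upsilon ue^{2\Lambda}\Xi\Big|\lesssim N^{-1}\|\Upsilon\|_\infty+N^{-5/2}\|\Theta_t\|_1\lesssim N^{1/3}\|n\|.$$
By (5) and (23), replacing $\Theta$ by $i\nu$ in the last term of (19) changes $\mathcal M_z$ by at most $\varepsilon$ in $L^1(dz)$.

Combining the three estimates gives
$$\int_0^L\big|\mathcal M_z-2i\nu\mathcal M\big|\,dz\le N\int_0^L\|n\|_{L^2(I_j(z))}\,dz+\varepsilon. \tag{24}$$

### E. Initial Value and Summation

At $z=0$ the probe lies to the left of the pumps. On its support $\Gamma=0$, and (13) and (14) give $|\Lambda|\lesssim\|x_b-p\|N^{5/6}\lesssim N^{-1/6}$. By (17) and (21),
$$\mathcal M(0)=N\int x_b\,\psi_{\tau_j}e^{-i\omega t}+\varepsilon=\lambda_j\sigma_j(b)+\varepsilon.$$
Here every other probe either has disjoint support or contributes $O_g(1/L)$ after an integration by parts.

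Set $\phi_k(a)=2\int_{z_k(a)}^L\nu_k\,dz$ for $|a|\le2B$. Then $2\int_0^L\nu\,dz=\Sigma_j(\phi)$. Because $\nu$ is real, (24) implies
$$\big|\mathcal F_j(y)-\lambda_j\sigma_j(b)e^{i\Sigma_j(\phi)}\big|\le N\int_0^L\|n\|_{L^2(I_j(z))}\,dz+\varepsilon.$$
Take the $\ell^2$ norm over $j$. By Minkowski's inequality and the disjointness of the $I_j(z)$ for $z\notin Z$, it is at most
$$N\int_0^L\|n\|\,dz+\sqrt B\,N\int_Z\|n\|\,dz+\varepsilon.$$
By (5), this is at most $\sqrt{\mathcal E}+\varepsilon$. ∎

## Appendix D: Proof of Theorem 2

Write $qe^{-iz|q|^2}=Re^{i\theta}$. Then
$$|n|^2=R_z^2+R^2(\theta_z+2zRR_z)^2,$$
and so, almost everywhere,
$$|\partial_z\Psi(Re^{i\theta})|\le2|R_z|+\frac{R|\theta_z|}{1+R^2}\le5|n|.$$
Integrating along two trajectories with a common output gives $\|\Psi(x)-\Psi(x')\|^2\le100\,D(x,x')$.

For the reverse bound, note that the noiseless trajectory from $x'$ keeps $Re^{i\theta}=x'$. It suffices to steer $Re^{i\theta}$ from $x$ to $x'$ at each $t$.

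On $[0,\frac12]$, move $R$ from $|x|$ to $|x'|$ along a fixed smooth ramp with flat ends, keeping $\theta_z=-2zRR_z$. This takes effort at most $C(|x|-|x'|)^2$. The point reached is $x'e^{-i\vartheta}$ with $|\vartheta|\le\pi$, and the derivative bound above implies
$$\frac{|\vartheta||x'|}{1+|x'|^2}\le C|\Psi(x)-\Psi(x')|.$$

On $[\frac12,1]$, use a fixed bump $0\le\beta\le3$ of integral one.

- If $|x'|\le5$, keep $R$ fixed and take $\theta_z=\vartheta\beta$. The effort is at most $C\vartheta^2|x'|^2$.
- If $|x'|>5$, take $R^2=|x'|^2+\vartheta\beta$ and $\theta_z=-z\vartheta\beta'$. The effort is at most $C\vartheta^2/|x'|^2$.

In both cases $\theta$ advances by $\vartheta$, and the total effort at this $t$ is at most $C|\Psi(x)-\Psi(x')|^2$.

The resulting field is bounded and lies in $C^1([0,1];L^2)$, with both endpoints in $H^2$. Smooth it in $t$ and restore both endpoints by linear corrections, as in Remark 1. Since $\beta_2=0$, the efforts converge. Hence $D(x,x')\le C\|\Psi(x)-\Psi(x')\|^2$. ∎
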